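\documentclass[12pt,letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Exact Worst-Case $L^p$ Gain and Burst Law\\ of Hopfield Parameter Estimators with\\ Uniformly Conditioned Time-Varying Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a continuous-time Hopfield neural network (HNN) estimator can amplify disturbances when its neurons are allowed to saturate. The main setting is a constant target in the closed range of the activations, and a time-varying symmetric curvature matrix with spectrum in $[c,L]$, $c>0$.

For $1<p<\infty$, the worst-case $L^p$ gain from disturbance to error, over all such data, all network sizes and all continuous nondecreasing activations, equals $\big[(L+c)\sqrt{p-1}/p-(L-c)/2\big]^{-1}$ if the bracket is positive. Otherwise it is infinite. The $\tanh$ activation alone has the same worst case. For $c<L$ and disturbances bounded by $\eps$, the worst-case fraction of time during which the error exceeds $\Lambda\eps/c$ is of order $\Lambda^{-p_+}$ for $\Lambda\ge1$, where $p_+=2(L+c)/(\sqrt L-\sqrt c)^2$. The proof uses a path-dependent multiplier that ranks the layers of the error by age.

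We also determine how the worst-case ultimate radius grows when $c<L$. Over activations with slope ratio at least $\delta$ it is $\delta^{-1/p_++o(1)}\eps/c$ as $\delta\to0$, and the upper bound extends to drifting targets. For $n$ unrestricted $\tanh$ neurons it is $\big((L+c)/(2\sqrt{cL})\big)^n\eps/c$, up to a factor polynomial in $n$. For Lipschitz activations and persistently exciting data of any rank, a size-independent gain holds on an explicit interval of exponents above $2$.
\end{abstract}

\section{Introduction and Background}\label{sec:intro}

\subsection{Problem setting and motivation}
An HNN estimator integrates a residual and passes the result through a saturating activation. It is cheap to run, and its estimates never leave a prescribed box. Silva \cite{Silva25} recently extended this architecture to linear constraints and additive disturbances. His aim was global uniform ultimate boundedness (GUUB), with a radius determined by the disturbance level and the curvature of the problem.

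The analysis in \cite{Silva25} assumes that the neurons stay unsaturated, which excludes the situation in which the box is doing any work. It also uses the inequality $e^\top D\Pi e\ge\delta c|e|^2$ for diagonal $D\succeq\delta I$ and symmetric $\Pi\succeq cI$. This inequality can fail:
\[
D=\begin{bmatrix}1&0\\0&3/4\end{bmatrix},\quad
\Pi=\begin{bmatrix}1.01&1\\1&1.01\end{bmatrix},\quad
e=\begin{bmatrix}7\\-8\end{bmatrix}
\quad\text{give}\quad e^\top D\Pi e=-0.03 .
\]
The underlying question therefore remains. \emph{If only the curvature bounds are known, what accuracy does an HNN estimator guarantee?}

The natural baseline is the Euclidean gradient estimator, with or without projection onto the box. Its error obeys $\frac{d}{dt}|e|\le-c|e|+|d|$, so its gain is $1/c$ in every $L^p$ norm and every dimension. We show that the worst case of the HNN estimator matches this only at $p=2$, and we compute the loss at every other finite $p>1$.

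\subsection{Hopfield neural networks}
Hopfield and Tank \cite{HT85} used analogue recurrent networks as optimisers. Atencia, Joya and Sandoval \cite{AJS04,AJS05} and Alonso, Mendon\c{c}a and Rocha \cite{AMR09} made the weights data-dependent and studied convergence of the resulting estimators to the parameters, or to a neighbourhood of them. The sequel \cite{Silva26} to \cite{Silva25} admits minimisers on the boundary of the box, but proves descent for fixed weights and bias.

These networks are mirror descent flows \cite{NY83} with a separable mirror map. Their mean-square robustness follows from the Bregman energy, as in the minimax theory of LMS and mirror descent \cite{HSK96,AH19}. The case $p=2$ of our gain formula is this known argument. Classical multiplier and integral-control theory \cite{Zames66,ZF68,FLR06} also rests on quadratic inequalities. Bursting in adaptive systems is usually traced to a loss of excitation \cite{Anderson85}, whereas the bursts studied here occur with full excitation at every instant. Exponential sensitivity of mirror descent to its initialisation is shown in \cite{VSSK26}; that result compares two trajectories and does not concern the disturbance gain.

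Our results have analogues in analysis. Energy estimates with measurable coefficients often extend to an interval of exponents around $2$. This was shown by Meyers \cite{Meyers63} for elliptic equations, with the sharp planar exponent due to Astala \cite{Astala94}, and in \cite{DER} for linear non-autonomous evolution equations. The endpoints of our interval also occur in the $L^p$-dissipativity criterion of Cialdea and Maz'ya \cite{CM06}. Our open-loop inequality \eqref{eq:open} resembles Stein's inequality for conditional expectations \cite{Stein70}, and our extremal profiles are power functions, as for Hardy's inequality. The proofs below do not use these results.

\subsection{Contributions}
Unless stated otherwise, the target is constant and lies in the closed range of the activations, and the curvature matrix is symmetric with spectrum in $[c,L]$. Worst cases are taken over all such data.
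\begin{itemize}
\item \emph{Exact gain.} We find the worst-case $L^p$ gain over all network sizes, for every $1<p<\infty$. The upper bound holds for all continuous nondecreasing activations, and it is sharp for each bounded nonconstant one (Theorems~\ref{thm:gain} and~\ref{thm:sharp}(a)).
\item \emph{Burst law.} For $c<L$ and bounded disturbances, the worst-case frequency of large errors is a power law with exponent $p_+$. The upper and lower bounds agree up to a factor depending only on $L/c$ (Theorems~\ref{thm:tail} and~\ref{thm:sharp}(b)).
\item \emph{Unsaturated networks.} When the activation slopes lie in $[\delta\gamma,\gamma]$, we prove a size-independent GUUB radius under disturbances and drift. The exponent of $\delta$ in its disturbance term is optimal for this class, up to an arbitrarily small loss (Theorems~\ref{thm:slope} and~\ref{thm:sharp}(c)).
\item \emph{Saturating networks.} For $\tanh$ neurons and $c<L$, GUUB holds with no unsaturation assumption. The worst radius is exponential in the number of neurons, and we identify the base (Theorems~\ref{thm:peak} and~\ref{thm:sharp}(d)).
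\item \emph{Rank-deficient data.} For Lipschitz activations, persistent excitation suffices for a size-independent gain on an explicit interval of exponents above $2$ (Theorem~\ref{thm:pe}).
\end{itemize}
For example, let $L/c=9$. The worst-case gain is then finite exactly for $5/4<p<5$. Errors of $\Lambda$ times the baseline can occupy a fraction of time of order $\Lambda^{-5}$, and the worst ultimate radius of $n$ $\tanh$ neurons grows as $(5/3)^{n+o(n)}$.

\subsection{Paper organization}
Section~\ref{sec:mapping} reduces the estimator to decoupled neurons with one constraint on their inputs. Section~\ref{sec:stability} proves the multiplier inequality and all upper bounds. Section~\ref{sec:worst} constructs matching trajectories. Section~\ref{sec:conclusions} lists limitations and open questions.

\section{Mapping the HNN Estimator onto Decoupled Neurons}\label{sec:mapping}

\subsection{Mapping the constrained estimation problem}
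Let $v\in\R^n$ collect all neuron outputs, including slack and compensation neurons. Given measurements $y=W(t)\theta+\xi(t)$ and lifted constraints $A\theta=\bar a$, both estimators of \cite{Silva25} take the form
\[
\dot u=W^+(y-Wv)+\eta A^+(\bar a-Av),\qquad v_i=\alpha\tanh(\beta u_i/2).
\]
Here $W$ includes the compensation columns and has zero columns for the slack neurons. Setting $\Pi=W^+W+\eta A^+A$ and $d=W^+\xi$ gives an instance of
\begin{equation}\label{eq:hnn}
\dot u=-\Pi(t)\,e+d(t),\qquad e=v-\theta,\qquad v_i=f_i(u_i).
\end{equation}
The least-squares HNN has $\Pi=W^\top W$. Separable mirror descent on $C^2$ losses $\mathcal L_t$ also has this form, with $d=-\nabla\mathcal L_t(\theta)$ and $\Pi$ the mean Hessian on the segment from $\theta$ to $v$.

Solutions are locally absolutely continuous on $[0,\infty)$; uniqueness is not needed.

\begin{assumption}[Activations and target]\label{as:f}
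Each $f_i:\R\to\R$ is continuous and nondecreasing. The target $\theta$ is constant, and $\theta_i$ lies in the closure of $f_i(\R)$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:pi}
The matrix $\Pi(t)$ is measurable and symmetric, and $cI\preceq\Pi(t)\preceq LI$ on the whole state space $\R^n$, with $0<c\le L$.
\end{assumption}

We write $|\cdot|$ for the Euclidean norm and set
\[
m=\frac{L+c}{2},\quad s=\frac{L-c}{L+c},\quad k=\sqrt{1-s^2}=\frac{2\sqrt{cL}}{L+c},\quad K=\frac1k,\quad p_\pm=\frac{2}{1\mp k},
\]
with $p_+=\infty$ if $c=L$. For $1<p<\infty$ let
\begin{equation}\label{eq:G}
\omega_p=\frac{2\sqrt{p-1}}{p},\qquad
G_p=\begin{cases}\dfrac{1}{m(\omega_p-s)},&\omega_p>s,\\[6pt] \infty,&\omega_p\le s.\end{cases}
\end{equation}
Since $\omega_p^2=1-(1-2/p)^2$, the number $G_p$ is finite exactly for $p_-<p<p_+$. Signals are measured by
\[
\|x\|_{p,T}=\Big(\int_0^T|x|^p\,dt\Big)^{1/p},\qquad
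\|x\|_p=\limsup_{T\to\infty}T^{-1/p}\|x\|_{p,T},
\]
and the frequency of errors above $\rho$ is
\[
\mathcal F(\rho)=\limsup_{T\to\infty}\frac1T\operatorname{meas}\{t\le T:|e(t)|>\rho\}.
\]

\subsection{Mapping the data onto an input constraint}
Define the \emph{drive} $w=e+\dot u/m$, so that each neuron obeys $\dot u_i=m(w_i-e_i)$. This is the usual loop transformation \cite{Zames66}. It loses no information about the worst case.

\begin{lemma}[Equivalent input constraint]\label{lem:red}
Under Assumption~\ref{as:pi}, every solution of \eqref{eq:hnn} satisfies
\begin{equation}\label{eq:sector}
|w|\le s|e|+|d|/m .
\end{equation}
Conversely, every locally absolutely continuous path $u$ solves \eqref{eq:hnn} for some $\Pi$ satisfying Assumption~\ref{as:pi} and some $d$ with $|d|=m(|w|-s|e|)_+$.
\end{lemma}

\begin{IEEEproof}
We have $w=(I-\Pi/m)e+d/m$ and $\|I-\Pi/m\|\le s$, which gives \eqref{eq:sector}.

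For the converse, let $\tilde w$ be the point nearest to $w$ in the ball of radius $s|e|$ about $0$. If $\tilde w=0$, put $J=0$. Otherwise let $J$ be $|\tilde w|/|e|$ times the Householder reflection that exchanges the directions of $e$ and $\tilde w$, or times the identity if these directions agree. Then $J$ is measurable and symmetric, $\|J\|\le s$ and $Je=\tilde w$. Take $\Pi=m(I-J)$ and $d=m(w-\tilde w)$.
\end{IEEEproof}

\begin{remark}[Normalisations]\label{rem:norm}
Rescaling time divides $\Pi$ and $d$ by the same factor. All proofs under Assumption~\ref{as:pi} therefore take $m=1$, so that $c=1-s$ and $L=1+s$.

For asymptotic upper bounds with a constant target we may also assume $\theta_i\in f_i(\R)$ and $e(0)=0$. Indeed, replacing $\theta$ by a nearby $\theta'$ in the range adds $\Pi(\theta-\theta')$ to $d$, and we let $\theta'\to\theta$ at the end. We then precede the solution by a straight path from a state with $e=0$ to $u(0)$. This path solves \eqref{eq:hnn} with $\Pi=LI$ and a bounded disturbance, and it lasts a finite time.
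\end{remark}

\section{Stability and Tracking Analysis}\label{sec:stability}

We begin with a scalar illustration, prove one inequality for the decoupled neurons, and then close the loop.

\begin{remark}[A saturated neuron stores its input]
Take a $\tanh$ neuron with $\theta=\alpha-a$ and $a>0$ small. While $w>a$, the state $u$ grows and $e$ approaches $a$. If the drive is then removed, $e$ stays near $a$ until the accumulated state has been spent. In a network, this held error can drive a second neuron through the off-diagonal entries of $\Pi(t)$. The two can then drive a third, and so on. The results below measure how far this cascade can go.
\end{remark}

\subsection{Global bounds}

\begin{lemma}[Age-ranked multiplier inequality]\label{lem:age}
Let Assumption~\ref{as:f} hold. Let $u$ be absolutely continuous on $[0,T]$ with $e(0)=0$, and put $w=e+\dot u$. Let $\psi:(0,\infty)\to[0,\infty)$ be monotone, with
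\[
\Psi_1(N)=\int_0^N\psi(x)\,dx,\qquad \Psi_2(N)=\int_0^N\psi(x)^2\,dx
\]
finite for all $N$. Then
\begin{equation}\label{eq:age}
\int_0^T\Psi_1(|e|^2)\,dt\le\int_0^T|w|\,\Psi_2(|e|^2)^{1/2}\,dt .
\end{equation}
If $\psi$ is nondecreasing and all difference quotients of the $f_i$ are at least $\gamma_0>0$, then for every $\mu\ge0$,
\begin{equation}\label{eq:agew}
\int_0^T\exp(\mu t)\,\Psi_1(|e|^2)\,dt\le\int_0^T\exp(\mu t)\Big(|w|+\frac{\mu}{\gamma_0}|e|\Big)\Psi_2(|e|^2)^{1/2}\,dt .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By truncation and monotone convergence we may take $\psi$ bounded. Put $\psi(0)=\psi(0+)$. Extend $u$ beyond $T$ by a straight path back to $u(0)$. The extension serves only to define death times; all time integrals stop at $T$.

\emph{Step 1: layers.} A \emph{layer} is a pair $\ell=(i,\lambda)$ with $1\le i\le n$ and $\lambda\in\R\setminus\{0\}$. Let $\pi$ be counting measure in $i$ times $2|\lambda|\,d\lambda$. Call $\ell$ \emph{active} at time $t$ if $e_i(t)/\lambda>1$, and let $\Omega_t$ be the set of active layers. The active layers of neuron $i$ have mass $e_i^2$, so
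\begin{equation}\label{eq:mass}
\pi(\Omega_t)=|e|^2,\qquad \int_{\Omega_t}(w_i/e_i)^2\,d\pi\le|w|^2 .
\end{equation}
The times at which a layer is active form disjoint open intervals, its \emph{lifetimes}. At both endpoints of a lifetime, the \emph{birth} and the \emph{death}, we have $e_i=\lambda$.

\emph{Step 2: ranks.} For $\ell\in\Omega_t$ define a rank $x_t(\ell)$ by comparing the lifetimes that contain $t$:
\[
x_t(\ell)=\begin{cases}
\pi\{\ell'\in\Omega_t:\ell'\text{ was born before }\ell\},&\psi\text{ nondecreasing},\\
\pi\{\ell'\in\Omega_t:\ell'\text{ will die after }\ell\},&\text{otherwise}.
\end{cases}
\]
Birth and death times are Borel functions of $(t,\ell)$ because $e$ is continuous, so the rank is jointly measurable. At most $n$ layers are born or die at any given instant. Hence these times have atomless distributions on $\Omega_t$, and $x_t$ carries $\pi|_{\Omega_t}$ to Lebesgue measure on $(0,|e(t)|^2)$. Thus
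\begin{equation}\label{eq:rank}
\int_{\Omega_t}\psi(x_t)\,d\pi=\Psi_1(|e|^2),\qquad \int_{\Omega_t}\psi(x_t)^2\,d\pi=\Psi_2(|e|^2).
\end{equation}
During one lifetime of $\ell$, the set of active layers born before $\ell$ can only shrink. The set of active layers that will die after $\ell$ can only grow. In both cases $g(t)=\psi(x_t(\ell))$ is nonnegative and nonincreasing on that lifetime.

\emph{Step 3: one lifetime.} Let $I$ be a lifetime of $(i,\lambda)$ intersected with $[0,T]$, and let $t_0$ be its birth. For $t\in I$,
\[
Q(t):=\int_{t_0}^t\Big(\frac{w_i}{e_i}-1\Big)dt'=\int_{u_i(t_0)}^{u_i(t)}\frac{dz}{f_i(z)-\theta_i}\ \ge\ 0 .
\]
The sign holds because the integrand has the sign of $\lambda$, and so does $u_i(t)-u_i(t_0)$ by monotonicity of $f_i$. Each superlevel set of $g$ is an initial segment of $I$, so $\dot Q$ has a nonnegative integral over it. Integrating over the levels of $g$ gives $\int_Ig\,\dot Q\,dt\ge0$, that is,
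\[
\int_I\psi(x_t(\ell))\,dt\le\int_I\psi(x_t(\ell))\,\frac{w_i}{e_i}\,dt .
\]

\emph{Step 4: summation.} Sum over lifetimes and integrate against $\pi$. Fubini's theorem applies because $\int_{\Omega_t}|w_i/e_i|\,d\pi\le|w||e|$ is integrable in $t$. The Cauchy--Schwarz inequality on $\Omega_t$, with \eqref{eq:mass} and \eqref{eq:rank}, gives \eqref{eq:age}.

For \eqref{eq:agew}, apply Step 3 to the nonnegative function $\exp(\mu t)Q(t)$. This inserts the weight $\exp(\mu t)$ and replaces $w_i/e_i$ by $w_i/e_i+\mu Q$. The slope bound gives $Q\le\gamma_0^{-1}\log(e_i/\lambda)$, and $\int_{\Omega_t}\log^2(e_i/\lambda)\,d\pi=|e|^2/2$. Step 4 now gives \eqref{eq:agew}.
\end{IEEEproof}

\begin{theorem}[Size-independent $L^p$ gain]\label{thm:gain}
Let Assumptions~\ref{as:f} and~\ref{as:pi} hold, and let $p_-<p<p_+$. Every solution of \eqref{eq:hnn} satisfies
\[
\|e\|_p\le G_p\|d\|_p,\qquad G_p=\Big[(L+c)\frac{\sqrt{p-1}}{p}-\frac{L-c}{2}\Big]^{-1}.
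\]
If $e(0)=0$, then also $\|e\|_{p,T}\le G_p\|d\|_{p,T}$ for every $T$.
\end{theorem}

\begin{IEEEproof}
Let $e(0)=0$ and take $\psi(x)=x^{p/2-1}$. Then $\Psi_1(|e|^2)=\frac2p|e|^p$ and $\Psi_2(|e|^2)^{1/2}=|e|^{p-1}/\sqrt{p-1}$. By \eqref{eq:age} and H\"older's inequality,
\begin{equation}\label{eq:open}
\omega_p\|e\|_{p,T}\le\|w\|_{p,T}\qquad(1<p<\infty).
\end{equation}
By \eqref{eq:sector}, the right side is at most $s\|e\|_{p,T}+\|d\|_{p,T}$. This proves the finite-horizon bound. The other bound follows by Remark~\ref{rem:norm}.
\end{IEEEproof}

The gain $G_p$ diverges at $p_+$. A truncated multiplier still gives a tail bound with exactly this exponent.

\begin{theorem}[Frequency of bursts]\label{thm:tail}
Let Assumptions~\ref{as:f} and~\ref{as:pi} hold with $c<L$, and let $|d|\le\eps$ with $\eps>0$. There is a constant $C$, depending only on $L/c$, such that every solution satisfies
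\[
\mathcal F(\Lambda\eps/c)\le C\Lambda^{-p_+}\quad\text{for all }\Lambda>0,\qquad p_+=\frac{2(L+c)}{(\sqrt L-\sqrt c)^2}.
\]
\end{theorem}

\begin{IEEEproof}
Put $p=p_+$, so that $\omega_p=s$ and $2/p=1-k$. Arrange $e(0)=0$ by Remark~\ref{rem:norm}; the added initial segment does not affect time averages. For $\rho>0$ take $\psi(x)=\min(x,\rho^2)^{p/2-1}$, and define
\[
\Phi(R)=\Psi_1(R^2)-sR\,\Psi_2(R^2)^{1/2}.
\]
Since $\Psi_2(R^2)^{1/2}\le R^{p-1}$, inequalities \eqref{eq:age} and \eqref{eq:sector} give
\begin{equation}\label{eq:Phi}
\int_0^T\Phi(|e|)\,dt\le\int_0^T|d|\,|e|^{p-1}\,dt .
\end{equation}
For $R\le\rho$ we have $\Phi(R)=0$, because $\omega_p=s$. For $z=R^2/\rho^2\ge1$,
\begin{align*}
\Psi_1(R^2)&=\rho^p(z-k),\\
s^2R^2\Psi_2(R^2)&=\rho^{2p}(1-k^2)\,z\Big(z-\frac{2k}{1+k}\Big)=\rho^{2p}\big[(z-k)^2-k^2(z-1)^2\big].
\end{align*}
Hence $\Phi(R)\ge\rho^pk^2(z-1)^2/(2z)$. So $\Phi\ge0$ everywhere, and $\Phi(R)\ge k^2\rho^p$ for $R\ge2\rho$.

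The exponent $\tilde p=\max(2,p-1)$ lies in $(p_-,p_+)$. Average \eqref{eq:Phi} over time, and apply Jensen's inequality and Theorem~\ref{thm:gain} at $\tilde p$:
\[
k^2\rho^p\,\mathcal F(2\rho)\le\eps\,\|e\|_{\tilde p}^{p-1}\le G_{\tilde p}^{\,p-1}\eps^p .
\]
Taking $2\rho=\Lambda\eps/c$ finishes the proof.
\end{IEEEproof}

\subsection{Ultimate bounds}
We next impose the unsaturation assumption of \cite{Silva25} and allow the target to drift. The disturbance radius stated there scales as $\delta^{-1}$, and the Bregman energy gives $\delta^{-1/2}$. The following bound improves both exponents.

\begin{theorem}[GUUB under unsaturation, disturbances and drift]\label{thm:slope}
Let Assumption~\ref{as:pi} hold, and let all difference quotients of the $f_i$ lie in $[\delta\gamma,\gamma]$, where $\gamma>0$ and $0<\delta\le1$. Let $|d|\le\eps$, and let the target $\theta(t)$ be Lipschitz with $|\dot\theta|\le\vartheta$. For $2\le p<p_+$, every solution satisfies
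\[
\limsup_{t\to\infty}|e(t)|\le C\,\delta^{-1/p}\Big(\frac{\eps}{c}+\frac{\vartheta}{\delta\gamma c}\Big),
\]
where $C$ depends only on $p$ and $L/c$.
\end{theorem}

It suffices that the slope bounds hold on intervals containing the trajectory and a preimage of the target, since the $f_i$ can be extended linearly outside them.

\begin{IEEEproof}
Scale $u$ and $t$ by the same factor so that $\gamma=1$. Fix $T\ge1$ and freeze the target at $\theta(T)$. The error $\hat e=v-\theta(T)$ satisfies \eqref{eq:hnn} on $[0,T]$ with a disturbance $\hat d$ such that $|\hat d(t)|\le\eps+2\vartheta(T-t)$. On $[-1,0]$, add a straight path from the state with $\hat e=0$ to $u(0)$. Since $\theta$ grows at most linearly, the disturbance on this segment is $O(T)$.

Let $\mu=\delta(\omega_p-s)/2\le1/2$, and let $\|\cdot\|$ be the $L^p$ norm on $[-1,T]$ with weight $\exp(\mu(t-T))$. Apply \eqref{eq:agew} with $\psi(x)=x^{p/2-1}$ and $\gamma_0=\delta$. H\"older's inequality and \eqref{eq:sector} give
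\[
\tfrac12(\omega_p-s)\|\hat e\|\le\|\hat d\|\le C\mu^{-1/p}(\eps+\vartheta/\mu)+o(1)\qquad(T\to\infty).
\]
The derivative of $\hat e$ has norm at most $2|\hat e|+|\hat d|$. Therefore
\[
|e(T)|=|\hat e(T)|\le\int_{T-1}^T\big(3|\hat e|+|\hat d|\big)\,dt\le C\big(\|\hat e\|+\|\hat d\|\big),
\]
and the claim follows.
\end{IEEEproof}

Without unsaturation, a constant target still has a finite radius proportional to $\eps$, uniformly up to the boundary of the box. The constant now depends on $n$.

\begin{theorem}[GUUB without unsaturation]\label{thm:peak}
Let Assumption~\ref{as:pi} hold with $c<L$. Let $f_i(u)=\alpha\tanh(\beta u/2)$ with $\alpha,\beta>0$, let $\theta\in[-\alpha,\alpha]^n$ be constant, and let $|d|\le\eps$. Every solution satisfies
\[
\limsup_{t\to\infty}|e(t)|\le Cn^2K^n\,\frac{\eps}{c},\qquad K=\frac{L+c}{2\sqrt{cL}},
\]
where $C$ depends only on $L/c$.
\end{theorem}

\begin{IEEEproof}
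We may take $\eps>0$ and, after scaling, $v_i=\tanh u_i$. By Remark~\ref{rem:norm} and a signed permutation of coordinates, assume $\theta_i=1-a_i$ with $0<a_1\le\dots\le a_n\le1$. Then $e_i<a_i$ always. Put $\eps_0=\eps/c$ and
\[
V_i(z)=\int_0^z\frac{x\,dx}{(a_i-x)(2-a_i+x)},\qquad\text{so that}\qquad \frac{d}{dt}V_i(e_i)=e_i\dot u_i .
\]
For an index set $\cI$, write $x=|e_\cI|$ and $b=|e_{\cI^c}|$. By \eqref{eq:sector},
\[
\sum_{i\in\cI}e_i\dot u_i\le-x\big(x-s\sqrt{x^2+b^2}-\eps\big).
\]
The function $x-s\sqrt{x^2+b^2}$ vanishes at $x=sKb$ and has slope at least $1-s=c$. Hence
\begin{equation}\label{eq:partial}
|e_\cI|\ge sK|e_{\cI^c}|+2\eps_0\quad\Longrightarrow\quad\sum_{i\in\cI}e_i\dot u_i\le-2\eps_0\eps .
\end{equation}
Since $1+s^2K^2=K^2$, the premise holds whenever $|e|\ge K|e_{\cI^c}|+2\eps_0$.

\emph{Step 1: an energy bound.} Let $S_j=(a_1^2+\dots+a_j^2)^{1/2}$, with $S_0=0$, and let $X_j=sKS_j+2\eps_0$. Let $j_0$ be the least $j<n$ with $a_{j+1}\ge(1+1/n)X_j$, or $j_0=n$ if there is none. For $j<j_0$ we have $S_{j+1}\le(1+1/n)(KS_j+2\eps_0)$. As $K>1$,
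\[
E:=3n(KS_{j_0}+2\eps_0)\le CnK^{j_0}\eps_0 .
\]
Put $X=X_{j_0}\le E/(3n)$. If $X>1/2$, then $|e|\le2\sqrt n\le4\sqrt n\,X$ and we are done. Assume $X\le1/2$.

Let $\cI(t)=\{i:i>j_0\text{ or }e_i(t)<0\}$ and $V=\sum_{i\in\cI(t)}V_i(e_i)$. Each map $z\mapsto V_i(\min(z,0))$ is $C^1$, so $\dot V=\sum_{i\in\cI(t)}e_i\dot u_i$. Also $|e_{\cI^c}|\le S_{j_0}$.

Suppose $|e_\cI|\le X$. If $e_i<0$, then $V_i(e_i)\le2|e_i|$. If $i>j_0$ and $e_i\ge0$, then $a_i-e_i\ge X/n$, so $V_i(e_i)\le ne_i^2/(2X)$. Thus $V\le2\sqrt n\,X+nX/2\le E$. By \eqref{eq:partial}, $V$ therefore decreases at a fixed positive rate whenever $V>E$. So $V\le E$ for all large $t$.

\emph{Step 2: neurons near the boundary.} We have $V_i(z)\ge z^2/(4(a_i+|z|))$, and hence $|z|\le4V_i(z)+2\sqrt{a_iV_i(z)}$. Let $l\ge j_0$ be the number of indices with $a_i\le36n^2E$. For large $t$,
\[
|(e_1,\dots,e_l)|\le S_{j_0}+4E+12nE\le Y_l:=17nE,
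\]
and $|e_i|\le ha_i$ for $i>l$, where $h=1/(2n)$.

\emph{Step 3: the remaining neurons.} The numbers $g_i=a_i(2-a_i)$ are positive and nondecreasing. For $|x|\le ha_i$, the product $(a_i-x)(2-a_i+x)$ lies between $(1-h)g_i$ and $(1+h)g_i$. For $l<j\le n$ put $U_j=2\sum_{i>l}g_{\min(i,j)}V_i(e_i)$. For large $t$ we obtain
\[
\frac{1}{1+h}\sum_{l<i\le j}e_i^2\ \le\ U_j\ \le\ \frac{|e|^2}{1-h}.
\]
By summation by parts, $\dot U_j$ is a combination of the tail sums $\sum_{i\ge i'}e_i\dot u_i$ with $l<i'\le j$. Its coefficients are nonnegative and add up to $2g_j$.

Suppose $|(e_1,\dots,e_{j-1})|\le Y_{j-1}$ for large $t$. Whenever $(1-h)U_j\ge(KY_{j-1}+2\eps_0)^2$, implication \eqref{eq:partial} applies to each of these tails, and $U_j$ decreases at a fixed positive rate. Hence, for large $t$,
\[
|(e_1,\dots,e_j)|\le Y_j:=Y_l+\Big(\frac{1+h}{1-h}\Big)^{1/2}(KY_{j-1}+2\eps_0).
\]
Since $\big(\frac{1+h}{1-h}\big)^n\le3$, induction gives $Y_n\le CK^{n-l}Y_l\le Cn^2K^{n-l+j_0}\eps_0\le Cn^2K^n\eps_0$.
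\end{IEEEproof}

\subsection{Rank-deficient data}
With few measurements, $\Pi(t)$ may be singular at every instant. Inequality \eqref{eq:open} still applies, and its constant differs from $1$ only to second order in $p-2$.

\begin{theorem}[Gain under persistent excitation]\label{thm:pe}
Let Assumption~\ref{as:f} hold with $\gamma$-Lipschitz activations. Let $\Pi$ be measurable and symmetric, and suppose that for some $c,\Delta>0$ and all $t\ge0$,
\[
0\preceq\Pi(t)\preceq LI,\qquad \frac1\Delta\int_t^{t+\Delta}\Pi\succeq cI .
\]
Put $B=\sqrt{L/c}\,(1+\gamma L\Delta)$. For $2\le p\le2+1/B$, every solution satisfies
\[
\|e\|_p\le\frac{12\,(1+\gamma L\Delta)^2}{c}\,\|d\|_p .
\]
\end{theorem}

\begin{IEEEproof}
Rescale time so that $L=1$, and arrange $e(0)=0$ as in Remark~\ref{rem:norm}. Extend the solution to negative times by $e=d=0$ and $\Pi=I$. Prefixing $\Pi=I$ preserves the excitation condition, because $\Pi\preceq I$. Write $\|\cdot\|=\|\cdot\|_{p,T}$, and put $g=|(I-\Pi)e|$ and $z=|\Pi^{1/2}e|$. Then $g^2+z^2\le|e|^2$, so $\|g\|^p+\|z\|^p\le\|e\|^p$. By \eqref{eq:open},
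\[
\omega_p\|e\|\le\|g\|+\|d\| .
\]
Next, $|\dot e|\le\gamma(z+|d|)$. Excitation on $[t-\Delta,t]$ therefore gives
\[
\sqrt c\,|e(t)|\le\Big(\frac1\Delta\int_{t-\Delta}^tz^2\Big)^{1/2}+\gamma\int_{t-\Delta}^t(z+|d|).
\]
Taking norms and using $p\ge2$ yields $B^{-1}\|e\|\le\|z\|+\|d\|$. Minkowski's inequality in $\R^2$ combines the two estimates:
\[
(\omega_p^p+B^{-p})^{1/p}\|e\|\le\|e\|+\sqrt2\,\|d\| .
\]
Bernoulli's inequality gives $\omega_p^p\ge1-(p-2)^2/(2p)\ge1-B^{-2}/4$. Since $B\ge1$, we also have $p\le3$ and $B^{-p}\ge B^{-2}B^{-1/B}\ge0.69B^{-2}$. The factor on the left is thus at least $(1+0.44B^{-2})^{1/3}\ge1+B^{-2}/8$. Hence $\|e\|\le8\sqrt2\,B^2\|d\|$. Divide by $T^{1/p}$ and let $T\to\infty$.
\end{IEEEproof}

This class of data contains that of Assumption~\ref{as:pi}. By Theorem~\ref{thm:sharp}(a), the interval cannot reach $p_+=2+4\sqrt{cL}/(\sqrt L-\sqrt c)^2$. For bounded $\gamma L\Delta$ and large $L/c$, its length therefore has the correct order $\sqrt{c/L}$.

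\subsection{Tuning rules}
\paragraph{Conditioning}
Curvature bounds certify a size-independent $L^p$ gain exactly when $s<\omega_p$. For $p=4$ this reads $L/c<7+4\sqrt3$.

\paragraph{Constraint weight}
If $A\ne0$ has a nontrivial kernel, then $c\le1$ and $L\ge\eta$. Letting $\eta\to\infty$ therefore shrinks the certified interval $(p_-,p_+)$ to the point $2$.

\paragraph{Neuron gain and margin}
The worst-case $L^p$ gain is the same for every $\beta$. A certified slope margin does help, because it replaces the exponential factor in Theorem~\ref{thm:peak} by the power of $\delta$ in Theorem~\ref{thm:slope}.

\section{Worst-Case Results}\label{sec:worst}

By Lemma~\ref{lem:red}, a worst case can be specified by a path $u$. The data are then recovered from the path, with $|d|=(|w|-s|e|)_+$ when $m=1$. If the path is periodic, so are the data.

\subsection{Cascade model}
Call $f$ \emph{saturating} if it is continuous, nondecreasing, bounded and nonconstant. Give all $n$ neurons such an activation and the same target $\theta_i=\sup f-a$, where $0<a<\sup f-\inf f$. Choose $u^*$ with $f(u^*)=\theta_i$.

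Fix $p>1$ with $p\ne2$. Put $\nu=1-2/p\in(-1,1)$, $\sigma_i=i^{-p/2}$ for $i\le n$, and $\sigma_{n+1}=0$. For $t\in[0,T]$ let $\tau=1-t/T$ if $p>2$, and $\tau=t/T$ if $p<2$. Define
\begin{equation}\label{eq:path}
u_i=u^*+aTq_i(\tau),\qquad
q_i(\tau)=\begin{cases}\tau\,\big|1-(\tau/\sigma_i)^\nu\big|,&0<\tau<\sigma_i,\\0,&\text{otherwise}.\end{cases}
\end{equation}
This path is absolutely continuous, and it starts and ends with $e=0$. Define the ideal error and drive by
\[
\bar e_i=a\,\mathbf 1_{\{\tau<\sigma_i\}},\qquad \bar w_i=\bar e_i+\dot u_i=(1+\nu)(\tau/\sigma_i)^\nu\,\bar e_i .
\]
As functions of $\tau$ they do not depend on $T$. We have $w-\bar w=e-\bar e$, and this difference tends to zero boundedly on $0<\tau<1$ as $T\to\infty$.

On \emph{stage} $j$, the interval $\sigma_{j+1}<\tau<\sigma_j$,
\begin{equation}\label{eq:stage}
|\bar e|^2=a^2j,\qquad |\bar w|^2=a^2(1+\nu)^2\,\tau^{2\nu}\sum_{i\le j}i^{p-2}.
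\end{equation}
Note that $(1+\nu)^2=(p-1)\omega_p^2$. If $p>2$, then $\tau^{2\nu}\le j^{2-p}$ and $\sum_{i\le j}i^{p-2}\le j^{p-1}/(p-1)+j^{p-2}$. So $|\bar w|\le\omega_p|\bar e|+2a$, and
\begin{equation}\label{eq:budget}
|w|-s|e|\le(\omega_p-s)\,a\sqrt j+2a+2|e-\bar e|\qquad(p>2).
\end{equation}

To stop a cascade early we use a \emph{reset}: each neuron follows $\dot u_i=-e_i-a/\sqrt n$ until it reaches $u^*$, and then rests. During a reset $|w|\le a$. Its duration is at most $\sqrt n\,\max_i(u_i-u^*)/a$.

\subsection{Sharpness of the bounds}

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
Fix $0<c\le L$ and a saturating activation $f$. In each case below there is a periodic solution of \eqref{eq:hnn} that satisfies Assumptions~\ref{as:f} and~\ref{as:pi} and has the stated properties. Cases (b)--(d) require $c<L$.
\begin{itemize}
\item[(a)] Given $1<p<\infty$ and $0<G<G_p$: the activations equal $f$, and $\|e\|_p>G\|d\|_p$.
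\item[(b)] Given $\Lambda\ge1$ and a sufficiently small $\eps>0$: the activations equal $f$, $|d|\le\eps$, and
\[
\mathcal F(\Lambda\eps/c)\ge\frac18\Big(\frac{c}{13m}\Big)^{p_+}\Lambda^{-p_+}.
\]
\item[(c)] Given $p>p_+$ and a sufficiently small $\delta>0$: the activations are piecewise linear with slopes $1$ and $\delta$, $|d|\le\eps$ for some $\eps>0$, and $\limsup|e|\ge C^{-1}\delta^{-1/p}\eps/c$. Here $C$ depends only on $p$ and $L/c$.
\item[(d)] Given $n\ge1$, $\alpha,\beta>0$, $\Gamma<K^{n-1}/2$ and a sufficiently small $\eps>0$: there are $n$ neurons with activation $\alpha\tanh(\beta u/2)$, $|d|\le\eps$, and $\limsup|e|>\Gamma\eps/c$.
\end{itemize}
In (a)--(c) the number of neurons is chosen in the proof.
\end{theorem}

\begin{IEEEproof}
(a) For $p=2$ take $n=1$, $\Pi=c$, a constant state with $e\ne0$, and $d=ce$. The gain is $1/c=G_2$.

For $p\ne2$ use \eqref{eq:path}. On a stage $j<n$ the quantities in \eqref{eq:stage} do not depend on $n$. As $j\to\infty$, we have $\tau^{2\nu}\sim j^{2-p}$ uniformly on the stage, and $\sum_{i\le j}i^{p-2}\sim j^{p-1}/(p-1)$. Hence $|\bar w|/|\bar e|\to\omega_p$ uniformly on the stage. Stage $j$ contributes
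\[
a^pj^{p/2}(\sigma_j-\sigma_{j+1})\sim\frac{a^pp}{2j}
\]
to $\int_0^1|\bar e|^p\,d\tau$, so this integral diverges with $n$. The last stage contributes an amount bounded independently of $n$ to both $\int|\bar e|^p$ and $\int|\bar w|^p$, since $\nu p=p-2>-1$. Consequently
\[
\lim_{n\to\infty}\frac{\|(|\bar w|-s|\bar e|)_+\|_{L^p(0,1)}}{\|\bar e\|_{L^p(0,1)}}=(\omega_p-s)_+=\frac1{G_p}.
\]
Take $n$ large, then $T$ large, and repeat the path periodically.

(b) Use \eqref{eq:path} with $p=p_+$, $a=\eps/6$ and $n=\lceil(12\Lambda/c)^2\rceil\le(13\Lambda/c)^2$. Stop at $\tau=\sigma_n/4$, reset, and repeat.

On the part of stage $j$ that is used, each $q_i$ with $i<j$ is bounded away from zero. For large $T$ these neurons are within $a/\sqrt n$ of their ideal values, and neuron $j$ is always within $a$ of its own. Thus $|e-\bar e|\le2a$. Since $\omega_p=s$, inequality \eqref{eq:budget} gives $|d|\le6a=\eps$.

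The reset takes at most $\sqrt n\,T\sigma_n/4\le T$, so the period is at most $2T$. For large $T$ and $\sigma_n/4\le\tau\le\sigma_n/2$, we have $|e|>a\sqrt n/2\ge\Lambda\eps/c$. The frequency of such errors is at least $\sigma_n/8\ge\frac18(13\Lambda/c)^{-p}$.

(c) Use the activation $x\mapsto\delta x+(1-\delta)\min(x,1)$ and the target $0$. Follow \eqref{eq:path} with $u^*=0$, $a=1$ and $T=1/\delta$. The computations \eqref{eq:stage} and \eqref{eq:budget} do not involve the activation and remain valid. Put
\[
\chi=\frac{s-\omega_p}{2}\in\big(0,\tfrac12\big),\qquad \frac1M=1-(1-\chi^2)^{p/2-1},\qquad n=\big\lfloor(4M\delta)^{-2/p}\big\rfloor .
\]
Stop at $\tau=\sigma_n/4$, reset, and repeat. Before the stop, $T\tau\ge M$.

On stage $j$ we have $(\tau/\sigma_i)^\nu\le(i/j)^{p/2-1}$ for $i\le j$. So $u_i\ge1$ whenever $i\le(1-\chi^2)j$. A neuron with $u_i\ge1$ has $|e_i-\bar e_i|\le\delta u_i\le\tau\le j^{-1/2}$. At most $\chi^2j+1$ of the first $j$ neurons have $u_i<1$, and for these $|e_i-\bar e_i|\le1$. Hence $|e-\bar e|\le\chi\sqrt j+2$, and \eqref{eq:budget} gives $|d|\le6=:\eps$. At the stop, $|e|\ge\sqrt n/2-2$, which is at least a constant times $\delta^{-1/p}$ for small $\delta$.

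(d) Scale so that $v_i=\tanh u_i$. Put $a_1=\eps/(2c)$, $S_j=(a_1^2+\dots+a_j^2)^{1/2}$ and $a_{j+1}=sKS_j$. Then $S_n=K^{n-1}\eps/(2c)$. Take $\eps$ so small that $S_n<1$, set $\theta_i=1-a_i=\tanh u_i^*$, and start at $u=u^*$.

Run phases $j=1,\dots,n$. In phase $j$ let $w_j=s|e|+\eps$ and let all other drives be zero, so that $|d|=\eps$. Neurons $i>j$ remain at rest, and neurons $i<j$ have $\dot u_i=-e_i\ge-1$. In phase $1$, $\dot u_1=\eps-ce_1\ge\eps/2$. In phase $j\ge2$, provided $|(e_1,\dots,e_{j-1})|\ge S_{j-1}-\eps/2$,
\[
\dot u_j\ge-e_j+s\sqrt{e_j^2+S_{j-1}^2}+\eps/2\ge\eps/2,
\]
because $e_j<sKS_{j-1}$.

For a large number $Z$, choose the phase durations backwards by $T_j\eps/2=Z+\sum_{i>j}T_i$. By induction on $j$, we have $u_j-u_j^*\ge Z$ from the end of phase $j$ to the end of phase $n$; for large $Z$ this also secures the proviso in each later phase. At the end of phase $n$, $|e|\to S_n$ as $Z\to\infty$. Return to $u^*$ with $\dot u_i=-e_i-\eps/\sqrt n$, stopping each neuron on arrival, and repeat.
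\end{IEEEproof}

\begin{remark}[Realisation by scalar measurements]\label{rem:proj}
For Lipschitz activations and $|d|\le\eps$, these trajectories can be approximated on any finite interval by the projector estimator itself. Write $\Pi=\sum_j\lambda_j\phi_j\phi_j^\top$ and $\xi_j=\phi_j^\top d/\lambda_j$. After the time change $dt'=\operatorname{tr}\Pi\,dt$, the right side of \eqref{eq:hnn} is a convex combination of the fields $\phi_j(\xi_j-\phi_j^\top e)$. Each equals $W^+(y-Wv)$ for the unit regressor $W=\phi_j^\top$ and measurement noise $|\xi_j|\le\eps/c$.

The relaxation theorem \cite{AC84} states that, for a compact-valued Lipschitz differential inclusion, solutions of the convexified inclusion on a compact interval are uniform limits of solutions of the original one. Apply it with $\int W^\top W$ as an additional state. This gives the approximation, with excitation Gramians on windows of any fixed length having condition number at most $L/c+o(1)$.
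\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

For a constant target and curvature in $[c,L]$, the worst-case $L^p$ gain of HNN estimators of arbitrary size is exactly $G_p$. It equals the gain of the Euclidean gradient estimator at $p=2$ and is infinite outside $(p_-,p_+)$. When $c<L$, the endpoint $p_+$ also governs the frequency of bursts and the cost of a small slope margin. With no margin, a $\tanh$ network remains GUUB, but its worst radius grows as $K^{n+o(n)}$.

\emph{Limitations.} The lower bounds use adversarial data, and those for saturating activations use targets close to the boundary. The constants are sharp over all matrices satisfying Assumption~\ref{as:pi}. We do not claim that they are sharp over the smaller class $W^+W+\eta A^+A$ with instantaneous spectrum in $[c,L]$; Remark~\ref{rem:proj} realises the trajectories only through averaged excitation. Drift is treated only under a slope bound, and all results are in continuous time.

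\emph{Future work.} Three questions remain: (i) whether the factor $n^2$ in Theorem~\ref{thm:peak} can be removed; (ii) the exact range of exponents under persistent excitation at high neuron gain; and (iii) the worst-case gain when $\Pi$ is constant and only the disturbance varies.

\end{document}
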